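# A short proof for maximal energy collection with a bounded number of rotations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Maximal Energy Collection (MEC)-Problem, the irradiance on a solar collector is a non-negative step function with $n$ steps on $[0,\omega^*]$. The goal is to choose at most $m$ intervals, of total length at most $\omega^*$, that collect as much energy as possible. For steps of integer length, Díaz-Báñez, Higes-López, Pérez-Cutiño and Valverde solved the problem in $O(n^2m\omega^*)$ time. We give a simpler proof of their theorem, consisting of one application of the greedy rule for the fractional knapsack and one recurrence. Under the same assumptions, it gives the better bound $O(nm\omega^*)$. Their description of an optimal solution follows as a corollary, for steps of any positive length.

## 1. Introduction

The collectors of a Concentrated Solar Power (CSP) plant follow the Sun through a sequence of small rotations, and each rotation wears the structure and its pipe connections. It is therefore natural to ask how much energy can be collected with a limited number of rotations.

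Díaz-Báñez et al. (2024) modelled this question, for constant weather, as the MEC-Problem. While the collector is at rest, its angle to the Sun sweeps an interval, and the energy collected is the area under an irradiance function over that interval. Their main theorem states that an optimal choice of at most $m$ intervals can be computed in $O(n^2m\omega^*)$ time when this function has $n$ steps of integer length, with total length $\omega^*$.

Their argument treats each interval as an indivisible item. One interval of the solution may end in the middle of a step, so it has to be optimized separately and then combined with the others. We work with single steps instead, and allow an interval to be read in either direction. A solution then becomes a list of whole steps, read until the available length runs out, and the exceptional interval needs no separate treatment.

### 1.1. Contributions

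- We prove that the MEC-Problem with steps of integer length can be solved in $O(nm\omega^*)$ time, whatever the number of local maxima (Theorem 3). This implies Corollary 13 of Díaz-Báñez et al. (2024). Like their bound, it is pseudo-polynomial.

- The proof is self-contained and rests on Lemma 1 and recurrence (2). It uses no sliding or repeated pairwise exchange of intervals, no local maxima, no list of $O(n^2)$ candidate intervals, and no division into two tasks to be merged afterwards.

- We recover their structural result, Theorem 9, for steps of any positive length (Corollary 4 and Remark 2). The algorithm does not depend on it.

### 1.2. Overview

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 contains the whole proof of the main theorem. Section 5 derives the structural result, and Section 6 concludes.

## 2. Related work

The closest work is Díaz-Báñez et al. (2024), which was preceded by a conference paper (Díaz-Báñez et al., 2023). Their proof first slides each interval to an edge of a step (Lemma 6). It then exchanges length between pairs of intervals (Theorem 7) and relates the intervals to local maxima (Lemma 8 and Theorem 9). Finally, it optimizes one interval for every length (Theorem 10), runs a knapsack recurrence over the candidates for the other intervals (Theorems 11 and 12), and merges the two tables. The observation that at most one endpoint needs to lie inside a step is theirs. Our Lemma 1 obtains it by a different argument, in a form that can be computed step by step. Their paper also treats the unimodal case, the Minimum Tracking Motion problem and an NP-hard variant, which we do not revisit.

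Díaz-Báñez et al. (2025) allow the weather to vary. They reduce the problem to paths in a grid $G$ of collector and Sun angles, and solve it in $O(|V(G)|\,m)$ time. Like ours, their recurrence advances locally while counting movements. However, a grid of unit cells has a number of vertices quadratic in the angular range, so this does not give a bound linear in $\omega^*$.

Both of our tools are classical. The greedy rule for the fractional knapsack is due to Dantzig (1957), and dynamic programming over the remaining capacity goes back to Bellman (1957). Recurrences that exploit the presence of at most one fractional item are also used for convex knapsack problems; see Goldberg et al. (2025).

## 3. Problem formulation

Let $0=\theta_0<\theta_1<\dots<\theta_n=\omega^*$ be the *edges* of a step function $f$. The *step* $S_i=[\theta_{i-1},\theta_i)$ has *length* $w_i=\theta_i-\theta_{i-1}$, and $f$ takes on it the constant value $\alpha_i\ge 0$, its *height*. An interval *overlaps* a step if their intersection has positive length.

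For a multiset $T$ of intervals in $[0,\omega^*]$, the total length and the total *gain* are

$$L_T=\sum_{[a,b]\in T}(b-a),\qquad I_T=\sum_{[a,b]\in T}\int_a^b f(\theta)\,d\theta .$$

The intervals may intersect or coincide, and their endpoints are arbitrary real numbers.

**Problem 1** (MEC-Problem)**.** *Given $f$ and an integer $m\ge1$, maximize $I_T$ over all multisets $T$ with $|T|\le m$ and $L_T\le\omega^*$.*

A multiset satisfying both constraints is *feasible*. Running times count arithmetic operations and comparisons at unit cost.

## 4. Maximal energy collection

**Definition 1.** *A run is a non-empty sequence of consecutive steps $S_i,S_{i+\sigma},\dots,S_{i+k\sigma}$, together with its direction $\sigma\in\{-1,+1\}$. A route is a sequence of runs, which may share steps. To follow a route with budget $l$ is to traverse its steps in order, each in the direction of its run, until the route ends or a total length $l$ has been covered.*

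Each run that is reached covers one interval, and the *gain of the route with budget $l$* is the total gain of these intervals. In particular, following a route of at most $m$ runs with budget $\omega^*$ produces a feasible multiset. The directions only determine which end of the last interval is cut short, and have no physical meaning.

### 4.1. Properties

We show that routes are enough. The step lengths need not be integers here.

**Lemma 1.** *For every feasible $T$, some route of at most $m$ runs has gain at least $I_T$ with budget $\omega^*$.*

*Proof.* Discard the intervals of length zero. If none remains, take the empty route. Otherwise, the steps overlapped by each interval form a run. We regard occurrences of a step in different runs as different copies.

An interval covers every step of its run completely, except possibly the one or two *end steps*. Let $x_e$ be the length covered in the end step $e$, and let $X=\sum_e x_e$, summed over the end steps of all runs.

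Redistribute $X$ greedily: take the end steps from highest to lowest, and give each its full length or whatever is left of $X$. Let $y_e$ be the length given to $e$, and let $\lambda$ be the height of the last step that receives a positive length. The end steps higher than $\lambda$ are now full, and those lower than $\lambda$ are empty. Since $\sum_e y_e=\sum_e x_e$,

$$\sum_e \alpha_e(y_e-x_e)=\sum_e(\alpha_e-\lambda)(y_e-x_e)\ge 0. \tag{1}$$

Delete the empty end steps, so that each run either remains a run or disappears. At most one remaining step is not full, and it lies at an end of its run. If there is such a step, place its run last and direct the run so that it finishes there. Order and direct the other runs arbitrarily.

Following this route with budget $L_T$ covers all the inner steps of the original runs and exactly $y_e$ of each end step $e$. By (1), its gain is at least $I_T$. As $f\ge0$, raising the budget to $\omega^*$ cannot decrease the gain. $\square$

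There are finitely many routes of at most $m$ runs. Hence a best one with budget $\omega^*$ exists, and by Lemma 1 it produces an optimal solution to the MEC-Problem.

### 4.2. The approach

Assume now that the lengths $w_i$ are integers. Let $1\le i\le n$, $\sigma=\pm1$, $1\le j\le m$ and $1\le l\le\omega^*$, all integers.

Define $A[i,\sigma,j,l]$ as the largest gain, with budget $l$, of a route of at most $j$ runs whose first run starts with $S_i$ and has direction $\sigma$. Define $B[j,l]=\max_{i,\sigma}A[i,\sigma,j,l]$, the largest gain when the start is free. Entries with an index outside the stated ranges are $0$.

**Lemma 2.** *For all indices in the stated ranges,*

$$A[i,\sigma,j,l]=\alpha_i\min(w_i,l)+\max\bigl\{A[i+\sigma,\sigma,j,l-w_i],\;B[j-1,l-w_i]\bigr\}. \tag{2}$$

*Proof.* The first step contributes $\alpha_i\min(w_i,l)$. If $l\le w_i$, the budget is exhausted and both entries in the maximum are $0$. Otherwise a budget $l-w_i$ remains, and the route may continue its run with $S_{i+\sigma}$, begin any route of at most $j-1$ runs, or stop. The two entries in the maximum are the best gains of the first two options. Stopping gains $0$, which exceeds neither entry and is the value assigned to an unavailable option. $\square$

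**Theorem 3.** *If the $n$ steps of $f$ have integer length, the MEC-Problem can be solved in $O(nm\omega^*)$ time.*

*Proof.* By Lemma 1, the optimal gain is $B[m,\omega^*]$. Fill the tables in increasing order of $l$, which is possible because $w_i\ge1$. Each of the $2nm\omega^*$ entries of $A$ takes constant time by (2), and each of the $m\omega^*$ entries of $B$ takes $O(n)$ time.

Store the choice attaining each maximum. Tracing these choices from $B[m,\omega^*]$ lists a best route in at most $\omega^*$ steps, and following that route gives the intervals of an optimal solution. $\square$

**Remark 1.** *Both directions are needed. Let $m=2$, and let $f$ have two steps, of lengths $9,1$ and heights $1,2$. The route $(S_2),(S_2,S_1)$ attains the optimal gain $12$, whereas routes read only from left to right gain at most $11$.*

## 5. On the structure of an optimal solution

A step is a *local maximum* if no adjacent step is higher. The following statement is Theorem 9 of Díaz-Báñez et al. (2024), in the reading explained in Remark 2.

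**Corollary 4.** *For steps of any positive length, the MEC-Problem has an optimal solution with the following form. Every interval except the last has both endpoints at edges and contains a local maximum. The last interval has at least one endpoint at an edge and overlaps a local maximum.*

*Proof.* Follow a best non-empty route with budget $\omega^*$. The resulting intervals are optimal, have positive length, and have endpoints as claimed. An interval between two edges contains every step that it overlaps. It therefore suffices to show that a highest step $S_i$ overlapped by one of these intervals $[a,b]$ is a local maximum.

Suppose it is not, and assume by symmetry that $\alpha_{i+1}>\alpha_i$. Then $\theta_{i-1}<b\le\theta_i$, and $f\le\alpha_i$ on $[a,\theta_i)$. Put $\varepsilon=\min(b-a,w_{i+1})$, and shift the interval to the right by $s=\theta_i-b+\varepsilon$. Since $a+s\le\theta_i$, the gain changes by

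$$\int_b^{b+s}f-\int_a^{a+s}f\;\ge\;(\alpha_{i+1}-\alpha_i)\,\varepsilon>0,$$

which contradicts optimality. $\square$

**Remark 2.** *The original statement says that the last interval also "contains" a local maximum. This must be read as overlapping it, because containing the whole step can be impossible. Let $m=2$, and let $f$ have two steps, of lengths $2,1$ and heights $2,1$. The optimal gain $6$ requires two intervals of total length $3$ within the first step, and they cannot both contain that step.*

## 6. Conclusions

One greedy redistribution turns any feasible solution of the MEC-Problem into a route with no smaller gain. For steps of integer length, one recurrence then finds a best route in $O(nm\omega^*)$ time, which proves the theorem of Díaz-Báñez et al. (2024) and saves a factor $n$. The same computation gives the optimal gain $B[j,\omega^*]$ for every $j\le m$, and hence the whole trade-off between rotations and collected energy up to $m$ rotations.
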